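# Approximability of the Capacitated Vehicle Routing Problem with Time Windows and Finite Speed in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any fixed capacity $q$ and number $p$ of disjoint time windows, the planar Capacitated Vehicle Routing Problem with Time Windows has an efficient approximation scheme, provided the windows only prescribe the order of service. We ask what remains of this result when driving takes time. We assume one depot without opening hours, an unlimited fleet, splittable demand and zero service times. At unit speed, the problem is NP-hard to approximate within some constant factor greater than one, already for unit demand, $q=3$ and two disjoint windows. More precisely, for fixed $p$ and $q$ it has a polynomial time approximation scheme if and only if $p=1$ or $q\le2$, unless P = NP. We also determine how much extra speed restores approximability. For fixed $p,q,\varepsilon$, routes that are feasible at speed $1+\eta$ and cost at most $1+\varepsilon$ times the unit-speed optimum can be found in time $2^{O(\eta^{-1/2}\log^2(2/\eta))}\,\mathrm{poly}(n)$. For $p\ge2$, $q\ge3$ and small $\varepsilon$, the exponent $1/2$ is optimal under the Exponential Time Hypothesis.

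**Keywords:** Capacitated vehicle routing · Time windows · Hardness of approximation · Approximation scheme · Speed augmentation

## 1 Introduction

In the Capacitated Vehicle Routing Problem (CVRP), vehicles of capacity $q$ leave a depot, satisfy the demand of $n$ customers and return, and the total distance is to be minimized. In the version with time windows (CVRPTW), each customer must be served within a prescribed interval.

Khachay and Ogorodnikov [17] study the planar CVRPTW with $p$ disjoint windows and splittable demand. For all fixed $p$ and $q$ they give an Efficient Polynomial Time Approximation Scheme (EPTAS). Their model has no clock: a route is feasible if it respects the capacity and visits the windows in the right order. In effect, the vehicles are arbitrarily fast. It is natural to ask whether this is just a convenience. Does the problem still have a Polynomial Time Approximation Scheme (PTAS) for fixed $p$ and $q$ when the speed is finite?

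**Our Contribution.** The answer is no. For the model of Sect. 3 we prove the following.

- For every fixed $q\ge3$, two disjoint windows make the problem NP-hard to approximate within $1+\Omega(1/q)$ (Theorem 1).
- For fixed $p$ and $q$, there is an EPTAS if the planning horizon is at most a constant times the shortest window (Theorem 2). This covers $p=1$. The case $q\le2$ is solvable exactly, so all fixed pairs $(p,q)$ are classified (Corollary 1).
- For fixed $p,q,\varepsilon$, a speed-up of $1+\eta$ allows a $(1+\varepsilon)$-approximation in time $2^{O(\eta^{-1/2}\log^2(2/\eta))}\mathrm{poly}(n)$ (Theorem 3). Under the Exponential Time Hypothesis (ETH), the exponent $1/2$ cannot be lowered for $p\ge2$, $q\ge3$ and small $\varepsilon$ (Theorem 4). In these cases, the least $\eta$ that permits polynomial time is $(\log n)^{-2\pm o(1)}$ (Corollary 2).

Section 2 reviews earlier work, Sect. 3 defines the problem, and Sect. 4 outlines the arguments. Section 5 collects auxiliary facts. Sections 6 and 7 contain the reduction and the algorithms. Section 8 gives the upper and lower time bounds, and Sect. 9 lists open questions.

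## 2 Related Work

The first PTAS for the planar CVRP with small capacity is due to Haimovich and Rinnooy Kan [13]. Das and Mathieu [7] gave a quasi-polynomial scheme for arbitrary capacity, and Sitters [22] reduced the time to $n^{O(\log\log n)}$ for fixed $\varepsilon$. Adamaszek, Czumaj and Lingas [1] obtained a PTAS for $q\le2^{\log^\delta n}$, where $\delta$ depends on $\varepsilon$.

For time windows, Song, Huang and Du [23] gave a quasi-polynomial scheme whose guarantee is subject to a requirement on the vehicle speed. The closest work to ours is [17], which combines that scheme with the decomposition of [1]. Disjoint windows with actual travel times arise in home delivery, where they have been treated heuristically [14]. Extra speed and slightly relaxed deadlines are established tools for single-vehicle problems [3, 11]. In general metrics, the traveling salesman problem with two windows cannot be approximated within $2-\varepsilon$ [4]. We know of no earlier result that excludes a PTAS in the plane with both $p$ and $q$ fixed.

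Several of our tools are borrowed. Encoding a formula by incidences of points and lines goes back to hardness proofs for covering points by lines [5, 20]. The algorithms use rings [1], shifted grids [6, 15], portals [2], linear grouping [10] and approximate counters [18]. The fact that Steiner points at spacing $\sqrt\eta$ cause detours of only $O(\eta)$ also underlies the spanners of Le and Solomon [19].

## 3 Problem Statement

Write $|uv|$ for the Euclidean distance. An instance of the CVRPTW with Finite Speed (CVRPTW-FS) consists of

- a set $X$ of $n$ customers in the plane and a depot $y\notin X$, where we put $r(z)=|yz|$;
- positive integer demands $d(x)$, written in binary;
- an unlimited fleet of vehicles of capacity $q$;
- at most $p$ windows $T_j=[\alpha_j,\beta_j]$ with $\alpha_j<\beta_j$, one of which, $T(x)=[\alpha(x),\beta(x)]$, is assigned to each customer $x$.

Our algorithms allow the windows to overlap. In our hard instances they are disjoint.

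A *route* $R=y,x_1,\dots,x_l,y$ delivers positive integer amounts, at most $q$ in total, to distinct customers. Its cost $w(R)$ is its length. The route is *$v$-feasible* if there are service times $t_i\in T(x_i)$ with
$$t_{i+1}-t_i\ge |x_ix_{i+1}|/v\qquad(1\le i<l).$$
Thus waiting is allowed, service is instantaneous, and the depot imposes no time constraint. Deleting a stop preserves feasibility and does not increase the cost.

A *solution* is a collection of routes that delivers $d(x)$ units to every $x$. Let OPT be the least cost of a 1-feasible solution. An *$(\varepsilon,\eta)$-solution* is a $(1+\eta)$-feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$. Ordinary approximation is the case $\eta=0$.

The *horizon ratio* is
$$\Lambda=\frac{\max_j\beta_j-\min_j\alpha_j}{\min_j(\beta_j-\alpha_j)}.$$
The model of [17] is the special case $T_j=[2j\ell,(2j+1)\ell]$ with $\ell>q\cdot\operatorname{diam}X$, in which $\Lambda<2p$.

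As usual for Euclidean problems, the algorithms may compute exactly with real numbers, including square roots. They list identical routes once, with a multiplicity. The notation $\mathrm{poly}(n)$ includes a polynomial dependence on the encoding length.

## 4 Main Idea

**Straight routes.** Suppose that a vehicle serves one customer when the first window opens and another when the second window closes, and that it has exactly enough time to drive between them. It can then serve a third customer only on the segment joining the two. We arrange such segments in two crossing bundles, one for variables and one for clauses. The crossings of the bundles can encode any formula with two literals per clause.

**Long windows.** If every window is a constant fraction of the horizon, nearby customers with the same window can share a vehicle. Dense regions are then easy, and sparse regions are solved by enumeration.

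**Extra speed.** A speed-up of $1+\eta$ lets a vehicle deviate from a unit segment by about $\sqrt\eta$. We use this freedom to send the vehicles through $O(\eta^{-1/2})$ portals per cell. Vehicles that pass the same portal after the same number of stops can exchange the remainders of their routes. Consequently, a constant number of passing times per portal suffices, and dynamic programming applies.

The same scale appears on both sides: a bundle of $m$ segments stays rigid for speed-ups of order $m^{-2}$.

## 5 Preliminaries

**Lemma 1.** *Suppose that passing from $x_i$ to $x_{i+1}$ takes time at least $\lambda_i$. The stops can be served within their windows if and only if $\alpha(x_j)+\lambda_j+\dots+\lambda_{l-1}\le\beta(x_l)$ for all $j\le l$.*

*Proof.* The earliest possible service time of $x_l$ is the maximum of the left-hand side over $j\le l$. ∎

The next lemma uses the exchange argument of Dror and Trudeau [9]; compare [17, Lemma 4].

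**Lemma 2.** *Some optimum solution contains, for every $x$, at least $\lfloor d(x)/q\rfloor-n$ routes that carry $q$ units to $x$ alone.*

*Proof.* Take an optimum solution with the fewest stops. Suppose that the incidence graph of routes and customers has a cycle. Alternately raise and lower the amounts along it until one of them vanishes. This preserves all loads and demands and removes a stop, a contradiction. Hence the graph is a forest, and at most $n-1$ routes visit more than one customer.

Repack the routes that visit $x$ alone so that all but at most one are full. Fewer than $qn$ units of $d(x)$ are then delivered by routes other than these full ones. ∎

Our algorithms set these routes aside and replace each remaining unit of demand by a separate customer. This leaves $N\le qn(n+1)$ customers of unit demand. Afterwards, repeated visits of a route to copies of one customer are merged.

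Assume now that demands are unit. A route through a point $z$ costs at least $2r(z)$, which gives the bound of [13]:
$$\mathrm{OPT}\ge\frac2q\sum_x r(x).\tag{1}$$
A *link* is a pair $(x,x')$ of consecutive customers of a route $R$; we call $x$ its *tail* and $x'$ its *head*. To *cut* the link is to send the vehicle home from $x$ and a new vehicle to $x'$. This preserves feasibility and increases the cost by
$$r(x)+r(x')-|xx'|\le2\min\{r(x),r(x')\}\le w(R).\tag{2}$$
Every route has fewer than $q$ links.

Given $\varepsilon\in(0,1)$, let $K$ be the least odd integer with $K\ge14q/\varepsilon$. Put $\delta=1/K$ and $\Gamma=K^K$. The following decomposition is adapted from [1].

**Lemma 3.** *For $b\in\{0,\dots,K-1\}$, partition the customers into rings $K^{iK+b}\le r(x)<K^{(i+1)K+b}$, $i\in\mathbb Z$. For some $b$, the optima of the rings sum to at most $(1+q\delta)\mathrm{OPT}$.*

*Proof.* Choose $b$ uniformly at random and cut all links of an optimum solution that join different rings. Consider a link of a route $R$ whose ends have distances $r\le r'$ from the depot. If $r\le\delta r'$, cutting it costs at most $2r\le\delta w(R)$. Otherwise, $(r,r']$ contains at most one power of $K$, so the link is cut with probability at most $\delta$. In both cases the expected increase is at most $\delta w(R)$. ∎

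The reduction starts from a known gap problem. The statement below follows from Dinur's PCP theorem of quasi-linear size [8] and the linear-size reductions to bounded occurrence [21] and to two literals per clause [12].

**Lemma 4.** *There are constants $\Delta$ and $\gamma\in(0,1)$ with the following property. A 3-CNF formula $\varphi$ with $m_0$ clauses can be transformed in polynomial time into a formula $\psi$ with $m\le m_0\log^{O(1)}m_0$ clauses and an integer $\kappa\le m$, such that:*

- *every clause of $\psi$ has two, possibly equal, literals, and every variable occurs at most $\Delta$ times;*
- *if $\varphi$ is satisfiable, some assignment satisfies at least $\kappa$ clauses of $\psi$;*
- *otherwise, every assignment satisfies at most $\kappa-\gamma m$ clauses of $\psi$.*

## 6 Hardness of Approximation

Fix $q\ge3$ and take $\psi,m,\kappa$ from Lemma 4. By adding unused variables, assume that $\psi$ has exactly $2m$ variables. It also has exactly $2m$ occurrences of literals.

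### 6.1 The Instance

Put
$$k=1000m,\qquad \omega=2k,\qquad L=k^2-1,\qquad \tau=k^2+1,\qquad \eta_0=\frac1{10\tau}.$$
Then $L^2+\omega^2=\tau^2$. The windows are $T_1=[0,k]$ and $T_2=[2k,\tau]$. Customers with window $T_1$ are called *anchors* and have demand $q-2$. All other customers are called *late* and have demand 1.

**Variables.** Place $4m$ *lower anchors* $a_i=(2i\omega,-L/2)$, $1\le i\le4m$. Divide them into blocks of consecutive anchors, giving a block of $o+1$ anchors to a variable with $o$ occurrences. Whenever $a_{i-1}$ and $a_i$ belong to the same block, place an *upper target*
$$c_i=((2i-1)\omega,\;L/2).$$
It is at distance exactly $\tau$ from both of these anchors. We call $a_{i-1}c_i$ and $a_ic_i$ *slanted segments*.

Assign the $o$ targets of a block to the $o$ occurrences of its variable, from left to right, with the positive occurrences first. The *track* of the occurrence assigned to $c_i$ is $a_ic_i$ if the occurrence is positive, and $a_{i-1}c_i$ if it is negative.

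**Clauses.** For clause $j$, $1\le j\le m$, place an anchor $a'_j=(0,j\omega)$ and a target $c'_j=(\tau,j\omega)$. For each of its two occurrences, place an *occurrence point* where the track crosses the segment $a'_jc'_j$.

**Fillers.** Place $3m+\kappa$ *fillers* at $(-i\omega,0)$, $1\le i\le3m+\kappa$.

Occurrence points and fillers are called *middle points*. There are $5m+\kappa$ of them. Since $8m\omega\le\tau/50$, they lie in $[-\tau/50,\tau/50]^2$, and the lower anchors have abscissae in $[0,\tau/50]$. There are $5m$ anchors in total. All coordinates are rationals with $O(\log m)$ bits. The depot is placed in Sect. 6.3.

**Lemma 5.** *If some assignment satisfies at least $\kappa$ clauses, there is a 1-feasible solution with $5m$ routes.*

*Proof.* Use one vehicle per anchor, leaving that anchor at time 0.

In the block of a true variable, serve each $c_i$ from $a_i$. In the block of a false variable, serve each $c_i$ from $a_{i-1}$. These vehicles drive along the tracks of all true literals and serve their occurrence points on the way. One anchor in each block remains idle.

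The vehicle of $a'_j$ drives straight to $c'_j$ and serves one remaining occurrence point of clause $j$, if there is one. At most $m-\kappa$ occurrence points are now left. Together with the fillers, they make at most $4m$ middle points. The $2m$ idle vehicles serve these, at most two each, driving at most $L/2+7\tau/50<\tau$.

Every late customer is reached between times $2k$ and $\tau$, and every load is at most $q$. ∎

### 6.2 Rigidity of the Routes

**Lemma 6.** *Let a $(1+\eta_0)$-feasible route visit an anchor $a$.*

1. *It visits no other anchor.*
2. *If it visits $c'_j$, then $a=a'_j$. If it visits $c_i$ and $a$ is a lower anchor, then $a\in\{a_{i-1},a_i\}$.*
3. *In either case of item 2, any other late customer of the route is an occurrence point on the segment from $a$ to that target.*

*Proof.* Distinct anchors are at distance at least $2k>(1+\eta_0)k$, which proves item 1. So $a$ is the first stop, and the path from $a$ to the last customer has length at most $(1+\eta_0)\tau=\tau+0.1$.

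A lower anchor is at distance at least $\tau\sqrt{0.98^2+0.49^2}>\tau+1$ from $c'_j$. A clause anchor other than $a'_j$ is at distance at least $\sqrt{\tau^2+\omega^2}>\tau+1$ from $c'_j$. A lower anchor other than $a_{i-1},a_i$ is at distance at least $\sqrt{\tau^2+8\omega^2}>\tau+1$ from $c_i$. This proves item 2.

For item 3, let $c$ be the target, so that $|ac|=\tau$. Every other late customer is at distance at least $\omega$ from $c$, so $c$ is the last stop. Any intermediate stop $z$ satisfies $|az|+|zc|\le\tau+0.1$. The semi-minor axis of this ellipse is
$$\tfrac12\sqrt{0.2\tau+0.01}\le k/4=\omega/8.$$
Hence $z$ is within $\omega/8$ of the line $ac$.

If $c=c'_j$, the only other late customers this close to the line are the two occurrence points of clause $j$.

Now let $ac$ be slanted. The horizontal offset of $z$ from the line is at most $(\tau/L)\,\omega/8\le\omega/4$. This excludes the fillers, the clause targets and the other upper targets. At a height $h\in[0,m\omega]$, the slanted segments have abscissae $2i\omega\pm f\omega$, where $f=1/2+h/L\in[0.5,0.51]$. At this height, distinct slanted segments are therefore at least $0.98\,\omega$ apart horizontally. So $z$ is an occurrence point whose track is $ac$. ∎

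**Lemma 7.** *If there is a $(1+\eta_0)$-feasible solution with $5m+s$ routes, then some assignment satisfies at least $\kappa-4q(\Delta+3)s$ clauses.*

*Proof.* Each of the $5m$ anchors is visited, and no route visits two of them, so $s\ge0$. Call a route *irregular* if

- (a) it visits no anchor, or
- (b) it shares its anchor with another route, or
- (c) it is the only route of some $a'_j$ and does not visit $c'_j$.

There are at most $s$ routes of type (a), and at most $2s$ of types (a) and (b) together. The only route of an anchor delivers $q-2$ units there, so it serves at most two late customers. For a route of type (c), the target $c'_j$ is served by a route of type (a), by Lemma 6. Hence there are at most $qs$ routes of type (c). In total, the irregular routes serve at most $\nu=4qs$ late customers, which we call *lost*.

By Lemma 6, each regular route is of one of three kinds.

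- A *clause route* goes from $a'_j$ to $c'_j$ and serves at most one other customer, an occurrence point of clause $j$.
- A *variable route* follows a slanted segment and serves at most one other customer, an occurrence point on that segment.
- A *free route* starts at a lower anchor, visits no target, and serves at most two middle points.

Every upper target that is not lost has its own variable route. So there are at least $2m-\nu$ variable routes and at most $2m+\nu$ free routes. The clause and variable routes therefore serve at least
$$(5m+\kappa)-2(2m+\nu)-\nu=m+\kappa-3\nu$$
middle points. Call a clause *hit* if a variable route serves one of its occurrence points. A clause contributes at most two to this count if it is hit, and at most one otherwise. Thus at least $\kappa-3\nu$ clauses are hit.

Consider a variable none of whose targets is lost. We claim that variable routes cannot serve both a positive and a negative occurrence point of it. Otherwise, some $c_i$ is served from $a_i$, and some $c_l$ of the same block with $l>i$ is served from $a_{l-1}$. Since $a_i$ has only one route, $c_{i+1}$ must be served from $a_{i+1}$. By induction $c_l$ is served from $a_l$, a contradiction.

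Set each such variable so that its literals served by variable routes are true. The remaining variables, at most $\nu$ of them, occur in at most $\Delta\nu$ clauses. The assignment therefore satisfies at least $\kappa-(\Delta+3)\nu$ clauses. ∎

### 6.3 The Gap

Put $\sigma=\gamma/(20q(\Delta+3))$ and $D=\lceil20\tau/\sigma\rceil$. Place the depot at $(D,0)$, and let $U=10m(D+3\tau)$. All customers lie within $2\tau$ of the origin.

If $\varphi$ is satisfiable, Lemma 5 gives
$$\mathrm{OPT}\le5m(2D+5\tau)\le U-\tau.\tag{3}$$
Otherwise, by Lemma 7, every $(1+\eta_0)$-feasible solution has at least $5m(1+\sigma)$ routes. Its cost is then at least
$$10m(1+\sigma)(D-2\tau)\ge(1+\sigma)(1-\sigma/4)U\ge(1+\sigma/2)U.\tag{4}$$
We have proved our first result.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every fixed $q\ge3$, approximating the planar CVRPTW-FS within $1+c/q$ is NP-hard. This holds for two disjoint windows and demands in $\{1,q-2\}$, and it also holds for minimizing the number of routes.*

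The theorem remains true if the depot opens at time 0: shift both windows by $D+2\tau$.

## 7 Approximation Schemes

We apply Lemmas 2 and 3, trying all values of $b$. It then suffices to treat $N$ customers of unit demand with $\rho\le r(x)<\Gamma\rho$. In the proofs of this section, OPT refers to such a ring.

### 7.1 Bounded Horizon Ratio

**Theorem 2.** *A 1-feasible solution of cost at most $1+\varepsilon$ times the optimum can be found in time $F(p,q,\Lambda,\varepsilon)\,\mathrm{poly}(n)$, for a computable function $F$.*

*Proof.* Let $\ell$ be the length of the shortest window. Every link has length at most $\ell_0=\min\{\Lambda\ell,2\Gamma\rho\}$. Partition the plane into square regions of side $2K\ell_0$, and try the $K$ diagonal shifts by multiples of $2\ell_0$. A link joins different regions for at most two shifts. By (2), for some shift the optima of the regions sum to at most $(1+2q\delta)\mathrm{OPT}$.

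Divide each region into squares of diameter at most $\min\{\ell,\delta\rho\}/q$, and group its customers by square and window. The number of groups is bounded by some $G=G(p,q,\Lambda,\varepsilon)$. If the region has fewer than $2qGK\Gamma$ customers, solve it by enumeration.

Otherwise, serve each group by routes of $q$ customers and at most one smaller route. Each of these routes fits into its window. It costs at most $2(1+\delta)r_{\min}$, where $r_{\min}$ is the least depot distance among its customers. By (1), the full routes cost at most $1+\delta$ times the optimum of the region. The smaller routes cost at most $4G\Gamma\rho$ in total, which by (1) is at most $\delta$ times that optimum.

Including Lemma 3, the ratio is at most $(1+q\delta)(1+2q\delta)(1+2\delta)\le1+\varepsilon$. ∎

For $p=1$ we have $\Lambda=1$. For $q\le2$, Lemma 2 reduces the problem to weighted matching on polynomially many unit customers. Together with Theorem 1, this gives the classification.

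**Corollary 1.** *Fix $p$ and $q$. The planar CVRPTW-FS is solvable in polynomial time if $q\le2$, and it has an EPTAS if $p=1$. In all other cases it has no PTAS unless P = NP.*

### 7.2 Frames and Portals

From now on, let $\eta\in(0,1]$ and $\theta=\min\{\delta,\eta/(3q)\}$.

A *frame* is an interval $[\alpha_j,\beta_l]$ of positive length. There are at most $p^2$ frames. For a frame of length $S$, let $s_0$ be the largest number $2^i$, $i\in\mathbb Z$, that does not exceed $\theta\min\{S,\rho\}$. The *scales* of the frame are the powers of two in $[s_0,\min\{S,2\Gamma\rho\}]$. Each frame has at most $\lambda=\log_2(4\Gamma/\theta)+1$ scales.

For the analysis, fix an optimum solution together with its service times. Stops of a route that are served at the same instant have the same location; list them in nondecreasing order of their deadlines $\beta(x)$. Give the link $e=(x_i,x_{i+1})$ the *index* $i$ and the frame
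$$\Big[\max_{j\le i}\alpha(x_j),\ \min_{l>i}\beta(x_l)\Big],$$
whose length we denote by $S_e$. This interval contains the service times of both ends, so $|e|\le S_e$.

We also have $S_e>0$. Otherwise, $\alpha(x_j)=\beta(x_l)$ for some $j<l$. These two stops would be served at the same instant with $\beta(x_j)>\beta(x_l)$, contrary to the chosen order.

The *scale* of $e$ is the largest power of two not exceeding $\max\{|e|,s_0\}$. It is one of the scales of the frame of $e$.

Let $M$ be the least power of two with $M\ge2K$, and let $s^*$ be the largest scale of any frame. Given a shift $b\in\{0,\dots,K-1\}$, the *cells* of scale $s$ are the half-open squares of the grid of side $Ms$ with a vertex at $(bMs^*/K)(1,1)$. These grids are nested.

Let $\mu$ be the largest power of two not exceeding $\sqrt\theta$. Subdivide a cell of scale $s$ into squares of side $s/8$. On every subdividing line, including the sides of the cell, place *portals* at spacing $\mu s$, including both ends. A cell has $O(K^2\theta^{-1/2})$ portals.

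**Lemma 8.** *Let $e=(x,x')$ be a link of scale $s$. Its ends lie in different cells of scale $s$ for at most two shifts. If they lie in the same cell, that cell has a portal $h$ with*
$$|xh|+|hx'|-|xx'|\le\theta\min\{S_e,\max\{|e|,\rho\}\}.$$

*Proof.* The ratio $s^*/s$ is a power of two and $K$ is odd. Hence, as $b$ varies, the vertical grid lines of scale $s$ run through the abscissae $(Ms/K)\mathbb Z$, each exactly once. The same holds for the horizontal lines. Since $|e|<2s\le Ms/K$, the first claim follows.

If $|e|<s$, then $s=s_0$. Take a portal within $s/2$ of $x$. The detour is at most $s_0\le\theta\min\{S_e,\rho\}$.

If $|e|\ge s$, the middle third of $e$ has a coordinate projection of length at least $s/(3\sqrt2)>s/8$. So it meets a subdividing line at some point $z$. Take a portal $h$ with $|zh|\le\mu s/2$, and let $\vec e$ be the unit direction of $e$. The inequality $\sqrt{A^2+B}\le A+B/(2A)$ gives
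$$|xh|\le|xz|+\langle\vec e,h-z\rangle+\frac{|zh|^2}{2|xz|},\qquad |hx'|\le|zx'|-\langle\vec e,h-z\rangle+\frac{|zh|^2}{2|zx'|}.$$
Both $|xz|$ and $|zx'|$ are at least $s/3$. Adding the two inequalities bounds the detour by $3|zh|^2/s\le\theta s\le\theta|e|$. ∎

### 7.3 Timetables and Plans

A *gate* consists of a frame, a nonempty cell of one of its scales, a portal $h$ of that cell, and an index in $\{1,\dots,q-1\}$. For a frame $[\alpha,\alpha+S]$, the *admissible times* of the gate are the points $\alpha+j\theta S$, $j\in\mathbb Z$, that lie in the frame. A *timetable* is a set of at most $K$ admissible times. A *station* is a gate together with a time from its timetable.

A *plan* chooses a timetable for every gate. For every customer $x$ it also chooses

- a position $i\in\{1,\dots,q\}$;
- an *entrance*, which is the depot or a station of index $i-1$ whose cell contains $x$;
- an *exit*, which is the depot or a station of index $i$ whose cell contains $x$.

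We require that a vehicle of speed $1+\eta$ can leave the entrance at its time, serve $x$ within $T(x)$, and reach the exit by its time. The depot imposes no time.

Let $h^-_x$ and $h^+_x$ be the locations of the entrance and the exit. For a station at a portal $h$, let $u$ and $u'$ count the customers that use it as an exit and as an entrance, respectively. The cost of a plan $P$ is
$$w(P)=\sum_x\big(|h^-_xx|+|xh^+_x|\big)+\sum_{\text{stations}}r(h)\,|u-u'|.$$
We also put $C(P)=\sum_{\text{stations}}2r(h)\min\{u,u'\}$. Then
$$w(P)=\sum_x\big(r(h^-_x)+|h^-_xx|+|xh^+_x|+r(h^+_x)\big)-C(P).\tag{5}$$

**Lemma 9.** *Every plan $P$ yields a $(1+\eta)$-feasible solution of cost at most $w(P)$.*

*Proof.* At each station, pair as many arrivals with departures as possible, and connect the rest to the depot. Positions increase along every resulting chain, so each chain has at most $q$ customers. The station times make the chain $(1+\eta)$-feasible. Finally, shortcut the portals. ∎

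**Lemma 10.** *For some shift, there is a plan $P$ with $w(P)+\delta C(P)\le(1+3q\delta)^2\,\mathrm{OPT}$.*

*Proof.* Choose the shift uniformly at random. Reroute each link $e$ that lies in one cell of its scale through the portal given by Lemma 8, and let the vehicle pause there for time $\theta S_e$.

The routes can still be scheduled at speed $1+\eta$. To see this, take stops $x_j,x_l$ of a route with $j<l$, and put $S=\beta(x_l)-\alpha(x_j)$. The original path between them has length at most $S$, and each of its links has $S_e\le S$. The new path, including its pauses, takes time at most
$$\frac{(1+q\theta)S}{1+\eta}+q\theta S\le S,$$
because $3q\theta\le\eta\le1$. So Lemma 1 applies. In the new schedule, each pause lies within the frame of its link, and therefore contains an admissible time $t_e$.

Now cut all links that were not rerouted. By Lemma 8 and (2), a link of a route $R$ causes an expected increase of at most $(\theta+2\delta)w(R)\le3\delta w(R)$. Fix a shift for which the resulting cost $W$ is at most $(1+3q\delta)\mathrm{OPT}$.

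Each surviving link belongs to a gate. A route through $h$ costs at least $2r(h)$ and has fewer than $q$ links. So, if $l$ denotes the number of links of a gate,
$$\sum_{\text{gates}}2l\,r(h)\le qW.\tag{6}$$

Every customer keeps its original position. Consider a gate with links $e_1,\dots,e_l$, ordered so that their times satisfy $t_1\le\dots\le t_l$. If $l\le K$, use these times as the timetable, and give each link the station with its own time.

Otherwise, put $g=\lceil l/K\rceil\le2\delta l$. For each $j\le l-g$, take the station with time $t_{g\lceil j/g\rceil}$. Make it the exit of the tail of $e_j$ and the entrance of the head of $e_{j+g}$. Its time lies in $[t_j,t_{j+g}]$, so both customers can keep their service times. At most $l/g\le K$ times are used, and $u=u'$ at every station. Connect the last $g$ tails and the first $g$ heads to the depot. This adds at most $2g\,r(h)\le4\delta l\,r(h)$ to the cost.

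By (6), the resulting plan satisfies $w(P)\le(1+2q\delta)W$ and $C(P)\le qW$. ∎

### 7.4 Dynamic Programming

Arrange the nonempty cells of all scales in a tree by inclusion, with the plane as the root and the customers as the leaves. Insert auxiliary nodes so that every node has at most two children and the height is $H=O(p^2\lambda\log 2N)$. A gate is *owned* by its cell. Only customers below that cell can use it.

For a given plan, estimate the counts $u,u'$ of each station from the leaves up. At every internal node, add the estimates of the children. Then round each nonzero sum down to a power of $1+\delta/H$. At the owner of the station, the estimates satisfy
$$(1-\delta)u\le\tilde u\le u,\qquad(1-\delta)u'\le\tilde u'\le u'.$$
Let $\tilde w(P)$ be the right-hand side of (5), with $C(P)$ computed from these estimates. Then
$$w(P)\le\tilde w(P)\le w(P)+\delta C(P).\tag{7}$$

We minimize $\tilde w$ exactly. A *state* at a node specifies the timetables of all gates owned by its proper ancestors, and both estimates for each of their stations. The *value* of the state is the least total contribution to $\tilde w$ of the customers and gates in the subtree, over all choices that produce this state.

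At a leaf, enumerate the position, entrance and exit. At an internal node, enumerate the states of the children that agree on the timetables. Add their values, and add and round their estimates. Then subtract $2r(h)\min\{\tilde u,\tilde u'\}$ for each station owned by the node, and drop these stations and their timetables from the state. Different subtrees interact only through the gates of their common ancestors, so the value at the root is $\min_P\tilde w(P)$.

We try all shifts, take the best plan, and apply Lemma 9. By (7) and Lemmas 3 and 10, the approximation ratio for the whole instance is at most
$$(1+q\delta)(1+3q\delta)^2\le e^{7q\delta}\le e^{\varepsilon/2}\le1+\varepsilon.$$

## 8 Time Complexity Bounds

The ancestors of any node own at most
$$B=O\big(p^2q\lambda K^2\theta^{-1/2}\big)$$
gates. A gate has at most $(1/\theta+2)^K$ timetables, and an estimate takes $O(HK\log2N)$ values. The number of states at a node is therefore at most
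$$(1/\theta+2)^{KB}\cdot O(HK\log2N)^{2KB}.$$
For $z\ge1$ we have $\ln 2N\le z(2N)^{1/z}$, and hence $(\ln2N)^z\le2Nz^z$. So the number of states is $2^{O(KB\log B)}N^{O(1)}$, and each node is processed in time polynomial in this number. It remains to substitute
$$K=O(q/\varepsilon),\qquad1/\theta=O\big(q/(\varepsilon\eta)\big),\qquad\lambda=O\big(K\log K+\log(1/\theta)\big).$$

**Theorem 3.** *There is an absolute constant $c$ such that, for all $\varepsilon\in(0,1)$ and $\eta\in(0,1]$, an $(\varepsilon,\eta)$-solution of the planar CVRPTW-FS can be found in time*
$$2^{O\left((pq/\varepsilon)^c\,\eta^{-1/2}\log^2(2/\eta)\right)}\,\mathrm{poly}(n).$$

For the lower bound, we use the standard consequence of ETH [16] that 3-SAT with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$.

**Theorem 4.** *Assume ETH and fix $q\ge3$. There is $\varepsilon_q>0$ such that, for every $\xi\in(0,1/2)$, no algorithm finds an $(\varepsilon_q,\eta)$-solution for all $\eta\in(0,1]$ in time $2^{O(\eta^{-1/2+\xi})}\mathrm{poly}(n)$. This holds even for two disjoint windows.*

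*Proof.* Put $\varepsilon_q=\sigma/3$, and run such an algorithm on the instance of Sect. 6 with $\eta=\eta_0=\Theta(m^{-2})$. By (3) and (4), the cost of its output decides whether $\varphi$ is satisfiable. Since $n=O(m)$ and $m\le m_0\log^{O(1)}m_0$, the running time is $2^{O(m^{1-2\xi})}=2^{o(m_0)}$. ∎

**Corollary 2.** *Fix $p\ge2$, $q\ge3$, $\varepsilon\in(0,\varepsilon_q]$ and $\xi\in(0,1)$. An $(\varepsilon,\eta)$-solution can be found in polynomial time for $\eta=(\log n)^{-2+\xi}$. Under ETH, this is impossible for $\eta=(\log n)^{-2-\xi}$.*

*Proof.* The first claim follows from Theorem 3. For the second, pad the instance of Sect. 6 with late customers until $(\log n)^{-2-\xi}\le\eta_0$. Place them so close to the depot that serving them individually costs at most $\tau$ in total. Then $\mathrm{OPT}\le U$ if $\varphi$ is satisfiable. Otherwise the lower bound (4) still holds, because deleting the added stops does not increase the cost. The padded instance has size $2^{O(m^{2/(2+\xi)})}=2^{o(m_0)}$, so a polynomial time algorithm would contradict ETH. ∎

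## 9 Conclusion

In the plane, the existence of approximation schemes for all fixed $p$ and $q$ depends on treating time windows as an order. With travel times, two disjoint windows and three customers per route exclude a PTAS unless P = NP. A scheme exists again if the horizon ratio is bounded or if the vehicles may drive slightly faster. In the latter case, the exponent $1/2$ in the dependence on the speed-up is optimal under ETH.

We leave three questions open. Does the bound of Theorem 3 hold with no dependence on $p$ in the exponent? Is $(d-1)/2$ the right exponent in $\mathbb R^d$? What is the best approximation ratio at unit speed for two windows, as a function of $q$?
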